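\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ci}{\mathrel{\perp\mspace{-10mu}\perp}}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\doo}{do}

\title{Identifying Representations from a Single Nonlinear Action:\\ The Cauchy Exception}
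\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for identifiable representation learning rest on assumptions about the latent variables that can rarely be checked. In the \texttt{Rep4Ex} approach to intervention extrapolation, the actions must act linearly, the latent noise must be additive, and there must be at least as many actions as latent variables. In this paper, we remove all three requirements and determine the noise distributions for which identification fails. Our setup has latent variables $Z=\mu(A)+B(A)V$ and features $X=g(Z)$, where $\mu$, $B$, the distribution of $V$ and the injective measurable map $g$ are all unknown. For every positive analytic noise density and generic $(\mu,B)$, one scalar action, observed on an arbitrarily short interval, identifies $Z$ up to an affine map, unless $V$ is multivariate Cauchy. For Cauchy noise, no set of actions does. We also find the exact exceptions in location--scale models, and show that additive models have none. Finally, for additive models with full-rank actions and smooth mixing, we treat all positive smooth densities. There, identifying the representation is both necessary and sufficient for extrapolating all outcomes, and it fails precisely when the density is exponential in two directions on a region large enough to contain the training shifts.
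\end{abstract}

\section{Introduction}

A main reason to learn an identifiable representation is to predict what happens under interventions that have not been tried. \citet{saengkyongam2023} made this precise. In their framework, \texttt{Rep4Ex}, exogenous actions $A\in\R^k$ affect latent variables $Z\in\R^d$ through $Z=M_0A+V$, and one observes a nonlinear mixture $X=g(Z)$ and an outcome $Y$. They show that $Z$ is identifiable up to an affine map, and that this suffices to predict the effect of actions outside the training support. An attractive feature of their result is that the noise $V$ has an unknown analytic density, with arbitrary dependence between its coordinates.

The price is paid on the side of the actions. Their effect must be linear, possibly after a known transformation. They must not change the spread of $Z$. And $M_0$ must have rank $d$, so that $k\ge d$. None of this can be expected if, say, $A$ is the dose of a drug and $Z$ is the state of a cell.

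In this work, we consider the model
\[
Z=\mu(A)+B(A)V,\qquad X=g(Z),
\]
in which all four ingredients are unknown, and we ask for which noise distributions $Z$ can be recovered. Theorem~\ref{thm:main} gives the following answer for positive analytic densities.

\begin{center}
\begin{tabular}{ll}
\hline
Model for $B(a)$ & $Z$ is identifiable up to an affine map\\
\hline
identity & always\\
diagonal & iff no coordinate of $V$ is Cauchy and independent of the others\\
given causal order & if no source node has Cauchy noise\\
unrestricted & iff $V$ is not multivariate Cauchy\\
\hline
\end{tabular}
\end{center}

The mixing function only has to be injective and measurable. The actions have to satisfy a condition of sufficient variation. It holds in the linear full-rank model. For each noise density, it also holds for almost every polynomial $(\mu,B)$ of high enough degree, already when $k=1$. Thus, nonlinearity allows one action to do the work of $d$. The Cauchy distribution has the role that the Gaussian distribution has in linear independent component analysis (ICA) \citep{comon1994}, while Gaussian noise causes no difficulty here.

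Our approach replaces linearity by geometry. The statistical distance between two interventional distributions can be computed from $X$ without knowing $g$. Any two explanations of the data are therefore related by an isometry. This reduces the unknown nonlinear ambiguity to a finite-dimensional Lie algebra, which we can analyze directly.

We then ask whether extrapolation requires identification. For additive noise, full-rank actions and smooth mixing, Theorem~\ref{thm:smooth} shows that the two are equivalent, and characterizes them by a condition on the Hessian of the log-density. Full support of $V$ is not enough: both fail for smoothed products of Laplace densities.

\subsection{Relation to existing work}

The closest work is \citet{saengkyongam2023}, from which we take the task and the use of control functions \citep{newey1999}. Their identification result uses only a conditional mean, whereas ours use the whole distribution of $X$ given $A$. \citet{vonkugelgen2025} allow arbitrary latent shifts and need only finitely many of them, but assume Gaussian noise in both the true and the fitted model. \citet{tolle2026} obtain affine identifiability for nonlinear latent dynamics with Gaussian transitions, and \citet{zimmermann2021} for conditional densities of a prescribed form. Nonlinear ICA with auxiliary variables \citep{hyvarinen2019,khemakhem2020} assumes conditionally independent coordinates. Latent causal models have been identified under Gaussian noise \citep{buchholz2023}, under linear mixing \citep{jin2023}, and under conditions of sufficient change in the causal mechanisms \citep{ng2026}. We use a continuum of actions, but assume neither independent coordinates nor a parametric family for the noise. For $d=1$, the additive model is the transformation model of econometrics, whose identification is known \citep{ekeland2004,chiappori2015}. Those arguments rely on monotonicity.

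\citet{xi2023} and \citet{yi2026} reduce identification, and in the latter case also extrapolation, to describing the latent maps that respect a model class. We carry out this description for the classes above. Divergence-free flows were used to construct unidentifiable models by \citet{buchholz2022}.

Three further ideas that we use are classical. \citet{knight1976} and \citet{knightmeyer1976} showed that the Cauchy distributions are characterized by their affine type being preserved under all projective maps. They start from projective maps, whereas we start from one unknown measurable map, tested only along a curve of distributions. Our metric is a variant of the information metric of \citet{rao1945} that needs no moments. Lastly, our genericity argument is a dimension count in the style of \citet{sauer1991}.

\section{Intervention extrapolation via identifiable representations}\label{sec:setting}

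Consider an outcome $Y\in\R$, features $X\in\R^m$, latent variables $Z\in\R^d$ and actions $A$ in an open set $\calA\subseteq\R^k$.

\begin{setting}[Nonlinear Rep4Ex]\label{set:main}
The data follow the structural causal model (SCM)
\begin{equation}\label{eq:scm}
\calS:\quad
\begin{cases}
A\coloneqq\epsilon_A\\
Z\coloneqq\mu(A)+B(A)V\\
X\coloneqq g(Z)\\
Y\coloneqq\ell(Z)+U,
\end{cases}
\end{equation}
where $\epsilon_A\ci(U,V)$, $\EX[U]=0$, and $V$ has a positive smooth density $f$ on $\R^d$. The maps $\mu$ and $B$ are smooth, $g$ and $\ell$ are Borel measurable, and $g$ is injective. The training actions take values in a connected open set $\calA_0\subseteq\calA$, each non-empty open subset of which has positive probability. The matrices $B(a)$ belong to one of three classes.
\begin{itemize}
\item \emph{Additive:} $B=I$.
\item \emph{Ordered:} for a strict partial order $\prec$ on $\{1,\dots,d\}$, we have $B_{ii}>0$, and $B_{il}=0$ for $l\ne i$ unless $l\prec i$.
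\item \emph{Unrestricted:} $\det B>0$.
\end{itemize}
\end{setting}

The ordered class consists of linear SCMs for $Z$ whose intercepts, edge weights and noise scales depend on the action, and whose noise variables may be confounded. We view $\prec$ as a graph, and call its minimal elements \emph{sources}. The empty order gives the \emph{location--scale} class.

\begin{notation}
In each class, the maps $v\mapsto t+Bv$ form a connected closed subgroup $G$ of the affine group. Let $n\coloneqq\dim G$. The free entries of $(t,B)$ identify $G$ with an open subset of $\R^n$. We write $\Gamma(a)\in G$ for $v\mapsto\mu(a)+B(a)v$, and $f_\gamma$ for the density of $\gamma V$. We view the Lie algebra $\fg$ as a space of affine vector fields, with basis $x_1,\dots,x_n$. The form $\eta=\sum_l\eta_lx_l$ sends the velocity of a path $\gamma_s$ to the field $\dot\gamma_s\circ\gamma_s^{-1}$. In the additive class, $\eta_l=dt_l$. A \emph{competitor} is an SCM $\tilde\calS$ as in Setting~\ref{set:main}, with the same $d$, $G$ and $\calA$, that entails the same distribution of $(A,X)$. Its components carry a tilde.
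\end{notation}

\begin{definition}[Affine identifiability]
The representation is \emph{aff-identifiable} within a set of competitors if, for each of them, $\tilde g^{-1}\circ g$ agrees almost everywhere with an invertible affine map.
\end{definition}

Extrapolation needs some link between $\calA_0$ and the rest of $\calA$. We fix a vector space $\calF$ of functions on $\calA$ that contains the constants and whose members are determined by their values on $\calA_0$. For connected $\calA$, examples are the affine, the polynomial and the analytic functions. The next proposition adapts the control function argument of \citet[Theorem~4]{saengkyongam2023}. Proofs are collected in Appendix~\ref{app:proofs}.

\begin{proposition}[Identification yields extrapolation]\label{prop:extra}
Assume Setting~\ref{set:main}. Let $\tilde\calS$ be a competitor with the same distribution of $(A,X,Y)$ such that $\tilde g^{-1}\circ g$ is almost everywhere affine. Suppose that
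\begin{enumerate}[label=(\roman*)]
\item the entries of $\Gamma$ and $\tilde\Gamma$ belong to $\calF$,
\item the fields $\eta(\partial_i\Gamma(a))$, $i\le k$, $a\in\calA_0$, span $\fg$, and
\item the class is additive, or only finitely many affine maps preserve the distribution of $V$.
\end{enumerate}
Then $\tilde\ell\circ\tilde g^{-1}(X)=\ell\circ g^{-1}(X)$ almost surely. For every $a^\star\in\calA$, the two SCMs give almost every unit the same counterfactual value of $(X,Y)$ under $\doo(A=a^\star)$. In particular, they entail the same interventional distribution.
\end{proposition}

\section{Identification of the unmixing function}\label{sec:ident}

We now turn to the representation itself. This section uses only $(A,X)$ and does not involve $\calF$.

\begin{assumption}[Regularity of $V$]\label{ass:analytic}
The density $f$ is real analytic.
\end{assumption}

We also need the actions to vary enough. If $\mu$ is linear of rank less than $d$ and $B=I$, for example, the latent coordinates that are not shifted can be transformed at will. To state our condition, let $S_z(\gamma)\coloneqq\nabla_z\log f_\gamma(z)$. A \emph{score form} is a one-form on $G$ of the type
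\begin{equation}\label{eq:scoreform}
\sum_{l=1}^n P_l(S_{z_0},\dots,S_{z_n})\,\eta_l,
\end{equation}
where $z_0,\dots,z_n\in\R^d$ and the $P_l$ are polynomials of degree at most $n+1$.

\begin{assumption}[Variation of $A$]\label{ass:var}
Every score form whose pull-back under $\Gamma|_{\calA_0}$ is zero vanishes on all of $G$.
\end{assumption}

In words, $\Gamma$ must not solve any nontrivial first-order differential equation from a list that has finitely many parameters. This is a weak requirement.

\begin{proposition}[One action suffices]\label{prop:generic}
Assume Setting~\ref{set:main} and fix any $f$ satisfying Assumption~\ref{ass:analytic}. Then Assumption~\ref{ass:var} holds
\begin{enumerate}[label=(\roman*)]
\item if the derivative of $\Gamma$ has rank $n$ at some point of $\calA_0$;
\item for every $k\ge1$ and for Lebesgue-almost every polynomial map $\Gamma$ of degree at most $D$ with $\Gamma(\calA_0)\subseteq G$, whenever $D\ge D_0$, where $D_0$ depends only on $d$;
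\item in the additive class with $k=1$, if $\nabla\log f$ is rational and $\mu_l(a)=e^{\alpha_la}-e^{\beta_la}$, where the $2d$ exponents are linearly independent over $\mathbb{Q}$.
\end{enumerate}
\end{proposition}

Case (i) contains the linear full-rank model. Case (iii) applies to Gaussian and Student noise.

A random vector in $\R^q$ is \emph{standard Cauchy} if it is distributed as $(N_1,\dots,N_q)/N_0$ for independent standard Gaussians $N_i$. It is \emph{Cauchy} if it is an invertible affine image of such a vector. Equivalently, its density is proportional to $Q(1,v)^{-(q+1)/2}$ for a positive definite quadratic form $Q$ on $\R^{q+1}$.

\begin{theorem}\label{thm:main}
Assume Setting~\ref{set:main} and Assumptions~\ref{ass:analytic} and~\ref{ass:var}. Within the set of all competitors that satisfy Assumption~\ref{ass:analytic}, the following statements hold.
\begin{enumerate}[label=(\roman*)]
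\item In the additive class, the representation is aff-identifiable.
\item In the unrestricted class, it is aff-identifiable if and only if $V$ is not Cauchy.
\item In the location--scale class, it is aff-identifiable if and only if no $V_j$ is both Cauchy and independent of $(V_i)_{i\ne j}$. The affine map then only permutes, rescales and shifts coordinates.
\item In an ordered class, it is aff-identifiable unless there is a connected component $C$ with exactly one source $j$ such that $V_j$ is Cauchy and independent of $(V_i)_{i\notin C}$. Conversely, if $C$ has exactly one source and $(V_i)_{i\in C}$ is standard Cauchy and independent of $(V_i)_{i\notin C}$, it is not aff-identifiable.
\end{enumerate}
\end{theorem}

Competitors need not satisfy Assumption~\ref{ass:var}, and the negative statements hold for every $\Gamma$. By (iv), an ordered class has no exceptional noise distribution if and only if each connected component has at least two sources.

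The Cauchy exception is not caused by irregular mixing functions. For $d=1$, the reciprocal of a Cauchy variable is Cauchy. If $g(z)=(2z,1-z^2)/(1+z^2)$, then $\tilde g(z)=(2z,z^2-1)/(1+z^2)$ explains the same data with the latent variable $1/Z$. Both maps are analytic, Lipschitz continuous and injective.

\section{Extrapolation with non-analytic noise}\label{sec:smooth}

If $f$ and $\Gamma$ are both analytic, likelihood ratios are analytic in the action. The interventional distribution of $X$ can then be obtained by analytic continuation, without any representation. To find out whether extrapolation requires identification, we drop Assumption~\ref{ass:analytic}. In the additive class, one new obstruction appears.

\begin{definition}[Flat density]
Let $\Omega\subseteq\R^d$ be open and connected. The density $f$ is \emph{$\Omega$-flat} if there are an open ball $W$ and a two-dimensional subspace $P\subseteq\R^d$ such that
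\[
\forall z\in W,\ t\in\Omega,\ u\in P:\quad \nabla^2\log f(z-t)\,u=0.
\]
\end{definition}

\begin{theorem}\label{thm:smooth}
Assume Setting~\ref{set:main} in the additive class. Suppose that the derivative of $\mu$ has rank $d$ on $\calA_0$, and let $\Omega\coloneqq\mu(\calA_0)$. Let $g$, and the mixing functions of all competitors, be proper smooth embeddings. Then $\mu|_{\calA_0}$ is identifiable up to an invertible affine map, and the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The density $f$ is not $\Omega$-flat.
\item The representation is aff-identifiable.
\end{enumerate}
If, in addition, $\mu(\calA)=\R^d$ and the entries of $\mu$ and $\tilde\mu$ are required to lie in $\calF$, then both are equivalent to the following statement.
\begin{enumerate}[label=(\roman*),start=3]
\item For every bounded $\ell$ and every $U$, the distribution of $(A,X,Y)$ determines $\EX[Y\mid\doo(A=a^\star)]$ for all $a^\star\in\calA$.
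\end{enumerate}
\end{theorem}

Condition (i) holds if $d=1$, if $f$ is analytic, or if $\nabla^2\log f$ has rank at least $d-1$ on a dense set. It fails if $d\ge2$, $\Omega$ is bounded, and $f$ is a product of smooth densities with exactly exponential tails. In that case some outcomes cannot be extrapolated, although $V$ has full support and $\mu$ may be linear.

Theorem~\ref{thm:smooth} also gives a model class in which the features are both indispensable and sufficient. Take $d=k=1$, $\mu(a)=a$, a bounded $\calA_0$ and a bump function $\ell$. Changing $f$ far from the origin leaves the distribution of $(A,Y)$ unchanged if $U=0$, but changes the effect of distant actions. The distribution of $(A,X,Y)$ determines that effect. The corresponding negative example of \citet[Proposition~1]{saengkyongam2023} uses non-analytic noise, which their identification theorem does not cover.

\section{Conclusion}

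Linear effects, additive noise and one action per latent variable are not needed to identify the representation in \texttt{Rep4Ex}. For analytic noise and sufficiently varying actions, every obstruction comes from a Cauchy distribution. For additive smooth noise and full-rank actions, the only obstruction is flatness, and it rules out extrapolation too. Our results concern population distributions and give no rates of estimation. For general ordered classes, we have shown that the exceptional condition in Theorem~\ref{thm:main}(iv) is necessary for failure, but we do not claim that it is sufficient.

\appendix

\section{Some Lemmata}\label{app:lemmata}

We use two classical results.
\begin{itemize}
\item \emph{Convergence of types} \citep{billingsley1966}. Let $\gamma_i$ be invertible affine maps. If $\gamma_iV$ converges in distribution to $V'$, and neither $V$ nor $V'$ is concentrated on a hyperplane, then $(\gamma_i)$ is relatively compact in the affine group. Each limit point carries the distribution of $V$ to that of $V'$.
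\item \emph{Killing fields} \citep[Chapter~VI]{kobayashi1963}. A Killing field (an infinitesimal isometry) of a connected Riemannian manifold is determined by its value and its covariant derivative at one point.
\end{itemize}

\paragraph{The map $h$.}
Given a competitor, let $h\coloneqq\tilde g^{-1}\circ g$. Injective Borel maps have Borel images and Borel inverses, and both noise densities are positive. Hence $h$ is a Borel bijection between two subsets of $\R^d$ with null complements, and it preserves null sets in both directions. Writing $h_\#$ for the push-forward, we have
\begin{equation}\label{eq:train}
\forall a\in\calA_0:\quad h_\#f_{\Gamma(a)}=\tilde f_{\tilde\Gamma(a)}.
\end{equation}
Indeed, this holds on a dense set of actions, and both sides are continuous in total variation.

\paragraph{Vector fields.}
For a diffeomorphism $\phi$ between open sets, a density $p$ and a vector field $x$, put $\phi^*p\coloneqq(p\circ\phi)|\det D\phi|$ and $\phi^*x\coloneqq(D\phi)^{-1}(x\circ\phi)$. We repeatedly use the identities
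\begin{equation}\label{eq:cont}
\partial_sf_{\gamma_s}=-\dvg\big(f_{\gamma_s}\,\eta(\dot\gamma_s)\big),
\qquad
\phi^*\dvg(p\,x)=\dvg\big((\phi^*p)(\phi^*x)\big).
\end{equation}

\paragraph{The family of distributions.}
Let $K\subseteq G$ be the stabilizer of $f$. The manifold $\Theta\coloneqq G/K$ parametrizes the densities $f_\gamma$, which we also write as $f_\theta$. Each $x\in\fg$ induces a field $\xi_x$ on $\Theta$ with $\xi_xf_\theta=-\dvg(f_\theta x)$, and these fields span every tangent space. If $\dvg(f_\theta x)\equiv0$, then the flow of $x$ preserves $f_\theta$, so $\xi_x(\theta)=0$. Consequently, the derivative of $f_\theta$ in a direction $u$ satisfies
\begin{equation}\label{eq:immersion}
uf_\theta\not\equiv0\quad\text{for all }0\ne u\in T_\theta\Theta.
\end{equation}

\begin{lemma}\label{lem:exp}
Let $p$ be a positive smooth probability density. If $u\cdot\nabla\log p$ is constant on $\R^d$, then $u=0$. For analytic $p$, constancy on a non-empty open set suffices.
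\end{lemma}

\begin{proof}
If $u\neq0$, then $p$ is an exponential function on each line parallel to $u$. Its integral over each such line is infinite, which contradicts Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:tri}
Let $p$ be a positive smooth probability density. Suppose that, after reordering the coordinates, the field $b$ has the form $b_i=\alpha_iz_i+\beta_i(z_1,\dots,z_{i-1})$ with constants $\alpha_i$ and polynomials $\beta_i$. If $\dvg(pb)=0$, then $b=0$.
\end{lemma}

\begin{proof}
The flow of $b$ is complete and preserves $p$. Suppose that $i$ is the first index with $b_i\not\equiv0$. The flow fixes $z_1,\dots,z_{i-1}$ and moves $z_i$ by an increasing affine map that depends only on them. This map preserves the conditional distribution of $z_i$, whose distribution function is strictly increasing. It is therefore the identity, a contradiction.
\end{proof}

\begin{lemma}\label{lem:iso}
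Suppose that $\dim\Theta=\dim\tilde\Theta$. Let $\Omega\subseteq\Theta$ be open and let $\tau:\Omega\to\tilde\Theta$ be smooth with $h_\#f_\theta=\tilde f_{\tau(\theta)}$. Then $\tau$ is a local isometry for suitable $G$-invariant Riemannian metrics on $\Theta$ and $\tilde\Theta$.
\end{lemma}

\begin{proof}
Let $J>0$ be the density of the measure $E\mapsto\mathrm{Leb}(h(E))$. Outside a single null set of $z$, we have $f_\theta(z)=\tilde f_{\tau(\theta)}(h(z))J(z)$ for a countable dense set of $\theta$, and hence for all $\theta\in\Omega$. For $u\in T_\theta\Theta$, define
\[
\varphi(u)\coloneqq\int\min\{1,|u\log f_\theta(z)|\}\,f_\theta(z)\,dz,
\]
and define $\tilde\varphi$ likewise. Since $J$ does not depend on $\theta$, we get $\varphi=\tilde\varphi\circ D\tau$. For the same reason, $\varphi$ and $\tilde\varphi$ are $G$-invariant.

On each tangent space, $\varphi$ is continuous, even and non-decreasing along rays. By \eqref{eq:immersion}, it vanishes only at zero. Thus $D\tau$ is injective, and hence bijective. For small $\varepsilon>0$, the set $\{\varphi\le\varepsilon\}$ is a compact symmetric neighborhood of zero. By invariance, one $\varepsilon$ works in all tangent spaces of both manifolds. Such a set is contained in a unique centered ellipsoid of minimal volume, and forming this ellipsoid commutes with linear isomorphisms. Take these ellipsoids as unit balls. The resulting metrics are $G$-invariant, hence smooth, and $D\tau$ preserves them.
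\end{proof}

We call a distribution \emph{exceptional} for the unrestricted class if it is Cauchy. We call it exceptional for an ordered class if some component $C$ has exactly one source $j$, and coordinate $j$ is Cauchy and independent of the coordinates outside $C$. Elements of $G$ preserve this property. We write $\ad b\coloneqq[b,\cdot\,]$.

\begin{lemma}\label{lem:algebra}
Let the class be ordered or unrestricted, and let $p$ be a positive analytic probability density. Let $\fh\supseteq\fg$ be a finite-dimensional Lie algebra of polynomial vector fields, with an inner product and a subalgebra $\fk$ such that
\begin{enumerate}[label=(\alph*)]
\item $\fh=\fg+\fk$,
\item $\dvg(pb)=0$ for all $b\in\fk$, and
\item $\ad b$ is skew-symmetric on $\fh$ for all $b\in\fk$.
\end{enumerate}
If $p$ is not exceptional, then all fields in $\fh$ are affine. In the location--scale class, we then have $\fh=\fg$.
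\end{lemma}

\begin{proof}
In the unrestricted class, write $l\prec i$ for all $l\ne i$. In every case, for $l\ne i$, we then have $z_l\partial_i\in\fg$ if and only if $l\prec i$. Also, $\fg$ contains all $\partial_i$ and $z_i\partial_i$.

The operators $\ad(z_i\partial_i)$ commute and preserve $\fh$, and the monomial $z^\alpha\partial_l$ is a joint eigenvector with weight $\alpha-e_l$. Hence $\fh$ is spanned by joint eigenvectors. Suppose that $\fh$ contains a non-affine field. Taking brackets with constant fields, we find a non-zero quadratic eigenvector in $\fh$. It has one of the forms
\[
\text{(I)}\quad z_jz_l\partial_i\ \text{ with } i\notin\{j,l\},
\qquad\qquad
\text{(II)}\quad y=z_j\sum_ic_iz_i\partial_i .
\]
We call $j$ the index of the field in (II). For such a field and $i\ne j$,
\begin{equation}\label{eq:ladder}
[y,z_j^q\partial_i]=(qc_j-c_i)\,z_j^{q+1}\partial_i,\qquad q=0,1,2,\dots
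\end{equation}
Since $\partial_i\in\fh$ and $\dim\fh<\infty$, every $y\in\fh$ of type (II) satisfies
\begin{equation}\label{eq:integer}
c_i\in\{0,c_j,2c_j,\dots\}\quad\text{for all }i.
\end{equation}

\emph{Type (I) does not occur.} Suppose that $z_jz_l\partial_i\in\fh$. If $i\prec j$, then $\fh$ contains
\[
[z_i\partial_j,\,z_jz_l\partial_i]=
\begin{cases}
z_l(z_i\partial_i-z_j\partial_j)&\text{if } l\ne j,\\
z_j(2z_i\partial_i-z_j\partial_j)&\text{if } l=j.
\end{cases}
\]
Both fields violate \eqref{eq:integer}. The case $i\prec l$ is symmetric. In the remaining case the class is ordered, and some linear extension of $\prec$ puts $j$ and $l$ before $i$. By (a), $z_jz_l\partial_i+x\in\fk$ for some $x\in\fg$. By (b), this non-zero field contradicts Lemma~\ref{lem:tri}.

Thus $\fh$ contains a non-zero $y$ of type (II). By \eqref{eq:integer}, we can normalize $c_j=1$. As $z_j^2\partial_i\notin\fh$ for $i\ne j$, equation \eqref{eq:ladder} gives $c_i\in\{0,1\}$. We also have
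\begin{align}
[z_l\partial_i,y]&=(c_i-c_l)\,z_jz_l\partial_i &&\text{for } i\notin\{j,l\},\label{eq:br1}\\
[z_l\partial_j,y]&=z_l\sum_ic_iz_i\partial_i+(1-c_l)\,z_lz_j\partial_j&&\text{for } l\ne j.\label{eq:br2}
\end{align}
Since type (I) is excluded, \eqref{eq:br1} shows that $c_i=c_l$ whenever $l\prec i$ and $i\ne j$.

\emph{The unrestricted class.} Here all $c_i$ equal one. By \eqref{eq:br2}, $\fh$ contains $z_l\sum_iz_i\partial_i$ for every $l$. Together with $\fg$, these fields span the algebra $\fs\cong\mathfrak{sl}_{d+1}(\R)$ of projective vector fields in the chart $[1:z]$. Within $\fs$, the subalgebra $\fg$ is the stabilizer of the hyperplane at infinity.

Let $\fk'\coloneqq\fk\cap\fs$, so that $\fs=\fg+\fk'$, and let $K'\subseteq SL_{d+1}(\R)$ be the corresponding connected subgroup. By (c), its adjoint image is bounded. So $K'$ is bounded, and preserves a positive definite form $Q$. The fields in $\fk'$ therefore preserve the Cauchy density $p_Q\propto Q(1,z)^{-(d+1)/2}$. By (b), they annihilate the function $p/p_Q$.

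Since $\fs=\fg+\fk'$, the $K'$-orbit of the hyperplane at infinity is open in the space of hyperplanes. The point $Q$-orthogonal to that hyperplane lies in $\R^d$ and has an open orbit, too. Near this point, the fields in $\fk'$ span $\R^d$, so $p/p_Q$ is constant. By analyticity, $p=p_Q$ is exceptional.

\emph{An ordered class.} Choose $y$ whose index $j$ is minimal with respect to $\prec$. If $l\prec j$, then \eqref{eq:br2} is a field of type (II) and index $l$ in $\fh$. It is non-zero, because its coefficient of $z_lz_j\partial_j$ is $2-c_l$. Hence $j$ is a source, and so $c$ is constant on connected components.

If $c_i=1$ and $i\ne j$, then $z_j\partial_i=[\partial_i,y]\in\fh$. Choose $x\in\fg$ with $z_j\partial_i+x\in\fk$, and order the coordinates by a linear extension of $\prec$ that starts with $j$. Lemma~\ref{lem:tri} gives $z_j\partial_i=-x\in\fg$, that is, $j\prec i$. It follows that $\{i:c_i=1\}$ is the component $C$ of $j$, and that $j$ is its only source.

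Now take $b=y+x\in\fk$ with $x\in\fg$. Let $\fg'$ be the part of $\fg$ that acts on the coordinates $z'\coloneqq(z_i)_{i\notin C}$, and let $x'$ be the component of $x$ in $\fg'$. On $\fg'$, we have $\ad b=\ad x'$. This operator is skew-symmetric by (c). It has real eigenvalues, because $\fg'$ is an algebra of triangular matrices. So it is zero. Thus $x'$ commutes with $\partial_i$ and $z_i\partial_i$ for all $i\notin C$, which forces $x'=0$.

We conclude that $b_i=0$ for $i\notin C$, and that $b_j$ is a monic quadratic polynomial in $z_j$ alone. For bounded $z_j$, the other components grow at most linearly in $z''\coloneqq(z_i)_{i\in C\setminus\{j\}}$. Test $\dvg(pb)=0$ against $\phi(z_j,z')\chi(z''/R)$, where $\phi$ and $\chi$ are smooth with compact support and $\chi=1$ near zero. The term containing $\nabla\chi$ tends to zero as $R\to\infty$, by dominated convergence. Hence the marginal density $\bar p$ of $(z_j,z')$ satisfies $\partial_j(b_j\bar p)=0$ in the sense of distributions. This means that $\bar p=w(z')/b_j(z_j)$ for some function $w$. As $\bar p$ is positive and integrable, $b_j$ has no real root. So $z_j$ is Cauchy and independent of $z'$, and $p$ is exceptional.

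This proves the first claim. In the location--scale class, (a), (b) and Lemma~\ref{lem:tri} also exclude the eigenvectors $z_l\partial_i$ with $l\ne i$, which proves the second.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:extra}}

\begin{proof}
In both SCMs, the latent and noise variables are functions of $(A,X,Y)$, so we may define them on one probability space. We identify $h$ with its affine version. By \eqref{eq:train}, each map $R_a\coloneqq\tilde\Gamma(a)^{-1}\circ h\circ\Gamma(a)$, $a\in\calA_0$, carries $f$ to $\tilde f$. So $R_a^{-1}R_{a'}$ preserves $f$. In the additive class it is a translation, and hence the identity. Otherwise it is the identity by (iii), continuity and connectedness of $\calA_0$. Thus $R_a=R$ is constant and $\tilde V=RV$. By (i), $\tilde\Gamma(a)=h\circ\Gamma(a)\circ R^{-1}$ for all $a\in\calA$.

Let $\delta\coloneqq\ell-\tilde\ell\circ h$, so that $\delta(Z)=\tilde U-U$. Both $(U,V)$ and $(\tilde U,V)$ are independent of $A$. Therefore
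\[
\delta(\Gamma(A)V)=\EX[\tilde U-U\mid A,V]
\]
is a function of $V$ alone. The elements $\gamma\in G$ with $\delta\circ\gamma=\delta$ almost everywhere form a subgroup. It is closed, since $\gamma\mapsto\delta\circ\gamma$ is continuous for local convergence in measure. It contains $\Gamma(a)\Gamma(a')^{-1}$ for a dense set of pairs in $\calA_0^2$, and hence for all of them. By (ii), its Lie algebra is $\fg$, so it equals $G$.

In particular, $\delta$ is invariant under translations, and thus almost everywhere constant. The constant is $\EX[\tilde U-U]=0$, so $\tilde U=U$. For every $a^\star\in\calA$, we have $\tilde\Gamma(a^\star)\tilde V=h(\Gamma(a^\star)V)$. Since $\tilde g\circ h=g$ and $\tilde\ell\circ h=\ell$ almost everywhere, the counterfactuals agree almost surely.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

\begin{proof}
(i) A score form with zero pull-back vanishes on an open subset of $G$. It is analytic and $G$ is connected, so it vanishes everywhere.

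(ii) Restricting a polynomial map to a line through $\calA_0$ is a surjective linear map of the coefficients. We may therefore assume that $k=1$ and that $\calA_0$ is an interval. In the coordinates of $G\subseteq\R^n$, score forms are $\omega=\sum_lw_l(\vartheta,\gamma)\,d\gamma_l$ with analytic $w_l$. Here $\vartheta\in\R^q$ lists the points and coefficients in \eqref{eq:scoreform}, and $q$ is bounded in terms of $d$.

Suppose that $\omega\not\equiv0$ has zero pull-back. If all its coefficients vanish along $\Gamma$, consider a partial derivative in $\gamma$ of lowest order, among all coefficients, that does not. It exists by analyticity. It is a first derivative of some $F=\partial^\alpha w_l$ that does vanish along $\Gamma$, and we replace $\omega$ by $dF$. In either case, we obtain a form with zero pull-back, from one of countably many analytic families with parameter $\vartheta\in\R^q$, such that $w_l(\vartheta,\Gamma(a_0))\ne0$ for some $l$ and some rational $a_0\in\calA_0$. Near $a_0$,
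\[
\dot\Gamma_l=-\sum_{i\ne l}\frac{w_i(\vartheta,\Gamma)}{w_l(\vartheta,\Gamma)}\,\dot\Gamma_i .
\]
By repeated differentiation, the Taylor coefficients of $\Gamma_l$ at $a_0$ of orders $1,\dots,D$ are smooth functions of $\vartheta$ and of the other $n(D+1)-D$ Taylor coefficients of $\Gamma$. The polynomials that violate Assumption~\ref{ass:var} thus lie in countably many smooth images of open sets of dimension $n(D+1)-D+q$. These are null sets if $D>q$.

(iii) Here score forms are rational. After clearing denominators, a non-zero score form with zero pull-back gives a non-trivial polynomial relation between the $2d$ functions $\mu_l$ and $\dot\mu_l$. These functions are an invertible linear image of the algebraically independent functions $e^{\alpha_la}$ and $e^{\beta_la}$. So no such relation exists.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Steps 1--5 prove the positive statements, for a fixed competitor with analytic $\tilde f$. Step 6 proves the negative ones.

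\emph{Step 1: $h$ consists of analytic pieces.} Fix $a_0\in\calA_0$. For each $z$, the vectors $S_z(\Gamma(a))-S_z(\Gamma(a_0))$, $a\in\calA_0$, span $\R^d$. Otherwise, some score form $(u\cdot S_z-c)\eta_1$ with $u\ne0$ would have zero pull-back. By Assumption~\ref{ass:var}, $u\cdot\nabla\log f(z-t)=c$ would then hold for all $t$, contradicting Lemma~\ref{lem:exp}.

Hence $\R^d$ is covered by countably many balls, on each of which a vector of likelihood ratios $\Lambda=(f_{\Gamma(a_i)}/f_{\Gamma(a_0)})_{i=1}^d$ is an analytic diffeomorphism onto its image. Let $\tilde\Lambda$ be its analogue for the competitor. By \eqref{eq:train}, $\Lambda=\tilde\Lambda\circ h$ almost everywhere. By Sard's theorem, $h(z)$ is a regular point of $\tilde\Lambda$ for almost every $z$ in the ball. We cover the regular points by countably many sets on which $\tilde\Lambda$ has an analytic inverse.

This yields countably many balls $W_\nu$, analytic diffeomorphisms $h_\nu$ from $W_\nu$ onto open sets, and sets $E_\nu\subseteq W_\nu$ of positive measure, such that $h=h_\nu$ on $E_\nu$ and $\bigcup_\nu E_\nu$ has a null complement. Two analytic functions on $W_\nu$ that agree almost everywhere on $E_\nu$ are equal. A change of variables therefore gives, for all $\gamma,\tilde\gamma\in G$,
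\begin{equation}\label{eq:branches}
h_\#f_\gamma=\tilde f_{\tilde\gamma}
\quad\iff\quad
f_\gamma=h_\nu^*\tilde f_{\tilde\gamma}\ \text{ on }W_\nu\text{ for all }\nu.
\end{equation}

\emph{Step 2: from the training actions to an open subset of $G$.} For $z\in W_\nu$, define a linear form on $\fg$ and a one-form on $G$ by
\[
\sigma_{\nu,z}(\gamma):x\mapsto\frac{\dvg(f_\gamma\,h_\nu^*x)}{f_\gamma}(z),
\qquad
\omega_z\coloneqq-d_\gamma\log f_\gamma(z)=\sum_l\frac{\dvg(f_\gamma x_l)}{f_\gamma}(z)\,\eta_l .
\]
The coefficients of both are affine functions of $S_z(\gamma)$. Differentiating $f_{\Gamma(a)}=h_\nu^*\tilde f_{\tilde\Gamma(a)}$ in $a$ and using \eqref{eq:cont}, we obtain on $\calA_0$
\begin{equation}\label{eq:along}
\omega_z(\partial_i\Gamma)=\sigma_{\nu,z}(\Gamma)\big(\eta(\partial_i\tilde\Gamma)\big),\qquad i\le k.
\end{equation}

We now eliminate the unknown $\tilde\Gamma$. Let $r\le n$ be the maximum, over $\gamma\in G$, of the dimension of the span of all $\sigma_{\nu,z}(\gamma)$. Choose $r$ of these forms, $\sigma_1,\dots,\sigma_r$, with points $z_1,\dots,z_r$, and number the basis of $\fg$ so that $\Delta\coloneqq\det(\sigma_i(x_l))_{i,l\le r}\not\equiv0$. For any further $\sigma_0=\sigma_{\nu,z_0}$, Cramer's rule gives $\Delta\sigma_0=\sum_{i=1}^r\Delta_i\sigma_i$ on $G$. Here $\Delta$ and the $\Delta_i$ are polynomials of degree at most $r$ in $S_{z_0},\dots,S_{z_r}$. Thus
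\begin{equation}\label{eq:pfaff}
\Delta\,\omega_{z_0}-\sum_{i=1}^r\Delta_i\,\omega_{z_i}
\end{equation}
is a score form. Its pull-back is zero by \eqref{eq:along}, so it vanishes on $G$ by Assumption~\ref{ass:var}. The same assumption, applied to $\Delta\eta_1$, gives $\bar a\in\calA_0$ with $\Delta(\Gamma(\bar a))\ne0$.

Let $O\subseteq G$ be a ball around $\Gamma(\bar a)$ on which $\Delta\ne0$. On $O$, the equations $\sigma_i(\kappa)=\omega_{z_i}$, $1\le i\le r$, define an analytic one-form $\kappa$ with values in the span of $x_1,\dots,x_r$. Since \eqref{eq:pfaff} vanishes, $\sigma_{\nu,z}(\kappa)=\omega_z$ for all $\nu$ and $z\in W_\nu$. In other words,
\begin{equation}\label{eq:transport}
d_\gamma f_\gamma=-\dvg(f_\gamma\,h_\nu^*\kappa)\quad\text{on }O\times W_\nu\text{ for all }\nu.
\end{equation}
For $\gamma\in O$, let $\gamma_s$, $s\in[0,1]$, be the segment from $\Gamma(\bar a)$ to $\gamma$. Let $\tilde\gamma_s\in G$ solve $\eta(\dot{\tilde\gamma}_s)=\kappa(\dot\gamma_s)$ with $\tilde\gamma_0=\tilde\Gamma(\bar a)$, which is a linear differential equation. By \eqref{eq:transport} and \eqref{eq:cont}, both $f_{\gamma_s}$ and $h_\nu^*\tilde f_{\tilde\gamma_s}$ solve
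\[
\partial_su=-\dvg\big(u\,h_\nu^*\kappa(\dot\gamma_s)\big)\quad\text{on }W_\nu.
\]
They agree at $s=0$, so all their $s$-derivatives agree there. Being analytic, they are equal. By \eqref{eq:branches}, the analytic map $\tau(\gamma)\coloneqq\tilde\gamma_1$ satisfies $h_\#f_\gamma=\tilde f_{\tau(\gamma)}$ on $O$. Passing to quotients, we obtain a connected open set $\Omega\subseteq\Theta$ and an analytic map $\tau:\Omega\to\tilde\Theta$ with
\begin{equation}\label{eq:open}
\forall\theta\in\Omega:\quad h_\#f_\theta=\tilde f_{\tau(\theta)}.
\end{equation}

\emph{Step 3: $\dim\Theta=\dim\tilde\Theta$.} In the additive and ordered classes, both dimensions equal $n$ by Lemma~\ref{lem:tri}. Consider the unrestricted class. By convergence of types, the family $\{\tilde f_\theta:\theta\in\tilde\Theta\}$ is weakly closed among absolutely continuous distributions, and it is homeomorphic to $\tilde\Theta$. Let $T$ be the interior of the set of $\gamma\in G$ for which $h_\#f_\gamma$ belongs to this family. It contains $O$.

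We show that $T$ is closed. If $\gamma'$ is in its closure, then $h_\#f_{\gamma'}=\tilde f_{\theta'}$ for some $\theta'$. Fix one piece $h_\nu$. By \eqref{eq:immersion} and analyticity, there are points $\zeta_i\in W_\nu$ such that $e:\theta\mapsto\big((h_\nu^*\tilde f_\theta)(\zeta_i)\big)_i$ is an analytic chart of $\tilde\Theta$ near $\theta'$. On a small ball around $\gamma'$, define $\tau'(\gamma)\coloneqq e^{-1}\big((f_\gamma(\zeta_i))_i\big)$. For $\gamma\in T$ close to $\gamma'$, the parameter of $h_\#f_\gamma$ lies in this chart, so it equals $\tau'(\gamma)$ by \eqref{eq:branches}. The identities on the right of \eqref{eq:branches}, with parameter $\tau'(\gamma)$, are analytic in $\gamma$. They hold on an open subset of the ball, and hence on all of it. So $\gamma'\in T$. Since $G$ is connected, $T=G$.

Let $z_0\in E_\nu$ be a Lebesgue density point of $E_\nu$. Then $z_0+sV\in E_\nu$ with probability tending to one as $s\downarrow0$, and so
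\[
s^{-1}\big(h(z_0+sV)-h(z_0)\big)\longrightarrow Dh_\nu(z_0)V\quad\text{in probability.}
\]
As $T=G$, the distributions on the left belong to the family $\{\tilde f_\theta\}$, and hence so does the limit. Thus $\tilde V$ is distributed as an invertible affine image of $V$. The two stabilizers are then conjugate in the affine group, and have the same dimension.

\emph{Step 4: a finite-dimensional Lie algebra.} By \eqref{eq:open}, Step 3 and Lemma~\ref{lem:iso}, $\tau$ is a local isometry of invariant metrics. Fix any $\nu$. Consider all pairs $(y,\xi)$, consisting of an analytic field on $W_\nu$ and a Killing field on $\Omega$, such that
\begin{equation}\label{eq:pair}
\dvg(f_\theta\,y)+\xi f_\theta=0\quad\text{on }W_\nu\times\Omega.
\end{equation}
The left-hand side is the Lie derivative of the density $f_\theta(z)\,dz$ along $(y,\xi)$. So these pairs form a Lie algebra. By \eqref{eq:cont}, \eqref{eq:branches} and \eqref{eq:open}, it contains $(x,\xi_x)$ and $(h_\nu^*x,\tau^*\tilde\xi_x)$ for all $x\in\fg$.

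Each entry of a pair determines the other. If $y=0$, then $\xi=0$ by \eqref{eq:immersion} and analyticity. If $\xi=0$, then $y(z)\cdot\nabla\log f_\theta(z)=-\dvg y(z)$ does not change under small translations of $\theta$, so $y(z)=0$ by Lemma~\ref{lem:exp}. The first entries therefore form a finite-dimensional Lie algebra $\fh$ that contains $\fg$ and $h_\nu^*\fg$.

Fix $\theta_0\in\Omega$, and let $\fk\subseteq\fh$ be the subalgebra given by $\xi(\theta_0)=0$. Then $\fh=\fg+\fk$, because the $\xi_x$ span $T_{\theta_0}\Theta$. By \eqref{eq:pair}, $\dvg(f_{\theta_0}b)=0$ on $W_\nu$ for $b\in\fk$. The quadratic form $|\xi(\theta_0)|^2+|\nabla\xi(\theta_0)|^2$ is positive definite on Killing fields, and it is invariant under local isometries that fix $\theta_0$. So $\ad b$ is skew-symmetric with respect to it for every $b\in\fk$.

\emph{Step 5: $h$ is affine.} In the additive class, both metrics are Euclidean, so $\tau$ is affine. For each constant field $x$, we then have $\tau^*\tilde\xi_x=\xi_{x'}$ for a constant field $x'$. By Step 4, $h_\nu^*x=x'$. Hence $Dh_\nu$ is constant.

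In the other classes, assume that the distribution of $V$ is not exceptional. Then neither is $f_{\theta_0}$. Let $z_0$ be the center of $W_\nu$. The field $z-z_0$ belongs to $\fg$, and its adjoint action multiplies the Taylor term of degree $q$ at $z_0$ by $q-1$. Since $\dim\fh<\infty$, all fields in $\fh$ are polynomial. The equations $\dvg(f_{\theta_0}b)=0$ thus extend to $\R^d$. By Lemma~\ref{lem:algebra}, all fields in $\fh$ are affine.

The pull-back under $h_\nu$ of the field $w\mapsto w-h_\nu(z_0)$ belongs to $\fh$. At $z_0$, it has value zero and derivative $I$. Being affine, it equals $z-z_0$, that is,
\[
Dh_\nu(z)(z-z_0)=h_\nu(z)-h_\nu(z_0).
\]
Comparing Taylor terms shows that $h_\nu$ is affine.

It remains to compare two pieces $h_\nu$ and $h_{\nu'}$, in any class. Both are affine, so the identities in \eqref{eq:branches} extend to $\R^d$. By \eqref{eq:open}, $\alpha\coloneqq h_{\nu'}^{-1}\circ h_\nu$ preserves $f_{\theta_0}$ and all its small translates. It sends the translate by $t$ to the translate by $(D\alpha)t$, so $D\alpha=I$. A translation that preserves a probability distribution is trivial. Hence all pieces coincide, and $h$ is almost everywhere affine.

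In the location--scale class, Lemma~\ref{lem:algebra} also gives $h^*\fg\subseteq\fg$. So $Dh$ normalizes the diagonal matrices, and is a scaled permutation matrix.

\emph{Step 6: Cauchy noise.} Let $C$ be a component with a single source $j$. In the unrestricted class, take $C=\{1,\dots,d\}$ and $j=1$. Suppose that $V_C=N_C/N_0$ is standard Cauchy and independent of the other coordinates. In (ii) and (iii), we can arrange this by absorbing a fixed element of $G$ into $\Gamma$. For $z_j\ne0$, define
\[
\iota(z)_j\coloneqq1/z_j,\qquad \iota(z)_i\coloneqq z_i/z_j\ \ (i\in C\setminus\{j\}),\qquad \iota(z)_i\coloneqq z_i\ \ (i\notin C),
\]
and let $\iota(z)\coloneqq z$ otherwise. This is a non-affine Borel involution.

For $\gamma=(t,B)$, the vector $(\gamma V)_C$ has homogeneous coordinates $M(N_0,N_C)$, where $M\coloneqq\left(\begin{smallmatrix}1&0\\t_C&B_{CC}\end{smallmatrix}\right)$. Applying $\iota$ exchanges rows $0$ and $j$ of $M$. Multiplying the result by a scalar, or by an orthogonal matrix on the right, does not change the distribution.

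In an ordered class, rows $0$ and $j$ are supported on columns $0$ and $j$. The Gram--Schmidt process gives an orthogonal transformation of these two columns that makes the $2\times2$ block lower triangular with positive diagonal. The other rows change only in columns $0$ and $j$. These entries are unconstrained, since $j\prec i$ for all $i\in C\setminus\{j\}$. In the unrestricted class, we apply the Gram--Schmidt process to the whole matrix instead. Dividing by the $(0,0)$ entry, we obtain $\tau(\gamma)\in G$, smooth in $\gamma$, with $\iota_\#f_\gamma=f_{\tau(\gamma)}$.

The SCM with $\tilde f=f$, $\tilde\Gamma=\tau\circ\Gamma$ and $\tilde g=g\circ\iota$ is therefore a competitor with $\tilde g^{-1}\circ g=\iota$. This proves the negative statements in (ii)--(iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

\begin{proof}
Write $\psi\coloneqq\log f$ and $f_t\coloneqq f(\cdot-t)$. The images of $g$ and $\tilde g$ both equal the support of $X$, so $h$ is a diffeomorphism of $\R^d$. By \eqref{eq:train}, $\tilde\mu(a)$ is determined by $\mu(a)$, say $\tilde\mu=\tau\circ\mu$ on $\calA_0$. The map $\tau$ is smooth on the connected open set $\Omega$, since $\mu$ is a submersion. By Lemma~\ref{lem:iso}, it is a local isometry between Euclidean metrics. So $\tau(t)=Ht+c$ with $H$ invertible, which proves the claim about $\mu$.

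\emph{(i) implies (ii).} Fix $e\in\R^d$ and differentiate $f_t=h^*\tilde f_{\tau(t)}$ in the direction $e$. By \eqref{eq:cont}, the smooth field $b\coloneqq e-(Dh)^{-1}He$ satisfies
\begin{equation}\label{eq:hidden}
\forall t\in\Omega:\quad\dvg(f_tb)=0.
\end{equation}
It suffices to show that $b\equiv0$ for every $e$, for then $Dh=H$. Suppose otherwise, and let
\[
N(z)\coloneqq\bigcap_{t\in\Omega}\ker\nabla^2\psi(z-t).
\]
Dividing \eqref{eq:hidden} by $f_t$ and differentiating in $t$ gives $b(z)\in N(z)$. Finitely many points of the open set $z-\Omega$ already determine $N(z)$, so $N(z')\subseteq N(z)$ for $z'$ near $z$. In particular, $N$ is locally constant near each point that minimizes $\dim N$ on $\{b\ne0\}$. As $f$ is not $\Omega$-flat, this minimum is one. So the set $O\coloneqq\{b\ne0,\ \dim N=1\}$ is open and non-empty, and $N$ is locally constant on it.

Along an integral curve $z(s)$ of $b$, we have $\partial_s\nabla\psi(z(s)-t)=0$ for all $t\in\Omega$. Differentiating in $t$ shows that $N$ is constant along the curve. Take a ball $W\subseteq O$ on which $N=\R u$. The maximal integral curve through $z\in W$ then traces an open interval $I\subseteq O$ of the line $z+\R u$, and any finite endpoint of $I$ is a zero of $b$.

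Near $I$, we have $b=\beta u$ for a scalar function $\beta$, and \eqref{eq:hidden} reads $\partial_u(f_t\beta)=0$. So $f_t|b|$ is a positive constant on $I$, and $I$ is the whole line. On this line $u\in N$, so $\psi(\cdot-t)$ is affine and $f_t$ has infinite integral. This holds for every $z\in W$, which contradicts Fubini's theorem.

\emph{(ii) implies (iii).} This follows from Proposition~\ref{prop:extra}.

\emph{If (i) fails, so do (ii) and (iii).} Let $f$ be $\Omega$-flat, with ball $W$ and $P=\operatorname{span}(u_1,u_2)$. The set $W-\Omega$ is connected. So there is a linear form $\lambda$ on $\R^d$ with $\partial_u\psi=\lambda(u)$ on $W-\Omega$ for all $u\in P$. For a non-zero smooth function $\chi$ with compact support in $W$, define
\[
b\coloneqq e^{-\lambda}\big((\partial_{u_2}\chi)u_1-(\partial_{u_1}\chi)u_2\big)\not\equiv0 .
\]
For $t\in\Omega$, the function $f_te^{-\lambda}$ has zero derivative along $P$ on $W$. Hence \eqref{eq:hidden} holds, and the flow $\phi_s$ of $b$ preserves every $f_t$ with $t\in\Omega$.

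The flow cannot preserve $f_t$ for all $t\in\R^d$. Otherwise, $b(z)\cdot\nabla\psi(z-t)$ would be constant in $t$, and Lemma~\ref{lem:exp} would give $b\equiv0$. So there are $s$, $t^\star$ and a bounded smooth $\ell$ with
\[
\EX[\ell(\phi_s(t^\star+V))]\ne\EX[\ell(t^\star+V)].
\]
Take $U=0$, keep $\mu$ and $f$, and set $\tilde g\coloneqq g\circ\phi_s$ and $\tilde\ell\coloneqq\ell\circ\phi_s$. The two SCMs entail the same distribution of $(A,X,Y)$. The map $\phi_s$ is the identity outside $W$ but not everywhere, so it is not affine, and (ii) fails. If $\mu(a^\star)=t^\star$, the two SCMs disagree on $\EX[Y\mid\doo(A=a^\star)]$, and (iii) fails.
\end{proof}

\end{document}
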